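# A SHARP CONVERGENCE THRESHOLD FOR THE DIFFERENCE-OF-CONVEX ISING SOLVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Difference-of-Convex Hamiltonian (DOCH) solver looks for low-energy states of an Ising model by repeating a matrix-vector product and a componentwise cube root. It adds a shift $\alpha$ to the diagonal of the coupling matrix $J$. Its existing convergence theory requires $\alpha$ to exceed $\alpha_0=-\lambda_{\min}(J)$, although smaller shifts are used in practice.

We determine how far the shift can be lowered. DOCH converges from almost every initial point, for every coupling matrix, if and only if $\alpha/\alpha_0\geqslant 3/4$. On a given interaction graph, it suffices that $\alpha/\alpha_0>\frac34-\frac1{4(\vartheta-1)}$, where $\vartheta$ is the Lovász number of the complementary graph. This constant is optimal for every perfect graph and every vertex-transitive graph, and it equals $1/2$ for bipartite graphs. In this range, apart from finitely many shifts, almost every trajectory converges linearly to a strict local minimizer of the Hamiltonian.

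For the Sherrington–Kirkpatrick model, we prove that the same conclusions hold with high probability when $\alpha/\alpha_0\geqslant0.566$.

## 1 INTRODUCTION

MAX-CUT, spin-glass ground states and many other combinatorial problems amount to minimizing an Ising energy

$$\mathcal E(s)=-\tfrac12 s^\top Js,\qquad s\in\{-1,1\}^n, \tag{1}$$

where $J\neq0$ is symmetric with zero diagonal (Lucas, 2014). On large instances it pays to update all spins simultaneously. Simultaneous updates can oscillate, however, and this remains a concern in the design of parallel Ising machines (Onizawa et al., 2026; Zhu et al., 2026).

The DOCH solver (Banerjee et al., 2025; Anonymous, 2026) is a parallel method with continuous spins. Given $\alpha,\beta>0$ and $A=J+\alpha I$, its Hamiltonian and update map are

$$\mathcal H(x)=\frac\beta4\sum_{i=1}^n x_i^4-\frac12x^\top Ax,\qquad \mathcal T(x)=(\beta^{-1}Ax)^{1/3}, \tag{2}$$

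where powers of vectors are componentwise. Put $\alpha_0=-\lambda_{\min}(J)>0$ and $\eta=\alpha/\alpha_0$. The main theorem of Anonymous (2026), Theorem 4.5, states that the iterates converge to a critical point of $\mathcal H$ if $\eta>1$. Local minimality and a linear rate are obtained there by assuming that the limit $x^*$ has no zero coordinate and that $\|\nabla\mathcal T(x^*)\|_2<1$. The experiments in that paper tune $\eta$ over $(0,2]$, but for $\eta<1$ only boundedness is proved. Related work by Banerjee et al. (2026) characterizes the local minima of a box-constrained relaxation and does not analyze this iteration.

Existing convergence criteria do not reach $\eta<1$. Parallel dynamics with symmetric weights are classically known to approach orbits of period one or two (Goles & Olivos, 1980; Marcus & Westervelt, 1989; Koiran, 1994). Period two can be excluded for indefinite weights by bounding the slope of the activation (Marcus & Westervelt, 1989; see also Wang et al., 1998), but the cube root has unbounded slope. The difference-of-convex algorithm tolerates a weakly convex subtracted term when the other term is strongly convex (Rotaru et al., 2025), but the quartic is not strongly convex. In fact, DOCH has a two-cycle for every $J$ and every $\eta<1$ (Proposition 3.1). The question is therefore whether any two-cycle can attract a set of positive measure.

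We answer it using a Hamiltonian in two copies of the spins. This device comes from the work on parallel dynamics cited above. Okuyama et al. (2019) use a binary version and choose self-couplings that make the copies agree in the ground state. Here the copies must agree at every second-order critical point. We also follow the saddle-avoidance strategy of Lee et al. (2019), which Li et al. (2019) applied to alternating minimization. Their theorems do not cover $\mathcal T$, which is not locally Lipschitz and need not be injective, so we prove the version we need. Our contributions are as follows (see Table 1).

1. **Convergence without convexity.** We prove almost-everywhere convergence above an explicit threshold $\eta_G<3/4$ that depends only on the interaction graph. Outside a finite set of shifts, local minimality and a linear rate follow with no assumption on the limit (Theorem 4.2).
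2. **Optimality.** The threshold is exact for all perfect and all vertex-transitive graphs (Theorem 4.3). The best constant valid for all instances is $3/4$ (Corollary 4.4).
3. **Random couplings.** For the Sherrington–Kirkpatrick (SK) model, we lower the constant to $0.566$ (Theorem 5.1).

Table 1: Convergence guarantees for DOCH. For finitely many $\alpha$, the limits marked † are only shown to be second-order critical.

| Result | Couplings | Range | Initial points | Limit |
|---|---|---|---|---|
| Anonymous (2026) | all | $\eta>1$ | all | critical point |
| Theorem 4.2 | all | $\eta\geqslant3/4$ (sharp) | almost all | strict local minimizer† |
| Theorem 4.2 | planar | $\eta>2/3$ (sharp) | almost all | strict local minimizer† |
| Theorem 4.2 | bipartite | $\eta>1/2$ (sharp) | almost all | strict local minimizer† |
| Theorem 5.1 | SK, with high probability | $\eta\geqslant0.566$ | almost all | strict local minimizer† |

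## 2 CONTINUOUS RELAXATION

This section studies the relaxed energy landscape. Its results are proved in Appendix A.

The substitution $x=u/\sqrt\beta$ turns $\mathcal T$ into the map with $\beta=1$, and it turns $\mathcal H$ into a positive multiple of the Hamiltonian with $\beta=1$. We therefore set $\beta=1$ without loss of generality, and we always assume $\alpha>0$. With $f(x)=\frac14\sum_i x_i^4$, define the *doubled Hamiltonian*

$$\mathcal L(x,y)=f(x)+f(y)-x^\top Ay. \tag{3}$$

It satisfies $\mathcal L(x,x)=2\mathcal H(x)$, and its critical points are the solutions of

$$x^3=Ay,\qquad y^3=Ax. \tag{4}$$

Solutions with $x=y$ correspond to critical points of $\mathcal H$. The others are the two-cycles of $\mathcal T$. The Hessians are

$$\nabla^2\mathcal H(x)=3\operatorname{diag}(x^2)-A,\qquad 
\nabla^2\mathcal L(x,y)=\begin{pmatrix}3\operatorname{diag}(x^2)&-A\\-A&3\operatorname{diag}(y^2)\end{pmatrix}. \tag{5}$$

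A critical point is *second-order critical* if the Hessian there is positive semidefinite.

**Proposition 2.1.** *The function $\mathcal L$ is coercive and has finitely many critical points. Moreover, there is a finite set $\mathcal F(J)$ such that, for $\alpha\notin\mathcal F(J)$, the matrix $\nabla^2\mathcal H$ is invertible at every critical point of $\mathcal H$.*

A two-cycle is driven by the negative eigenvalues of $A$, which limit how large its amplitudes can be. On the other hand, a positive semidefinite Hessian in (5) requires large amplitudes. The two requirements become incompatible once $\alpha$ exceeds

$$\alpha_*=\tfrac14\sup\big\{\lambda_{\max}(-D-3J):\ D\text{ diagonal},\ D\succeq J\big\}. \tag{6}$$

**Proposition 2.2.** *Let $\alpha>\alpha_*$, and let $(x,y)$ be a second-order critical point of $\mathcal L$. Then $x=y$, the point $x$ is second-order critical for $\mathcal H$, and $x_i^2\geqslant\alpha/3$ for all $i$.*

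We next bound $\alpha_*$ using the *interaction graph* $G$, whose edges are the pairs with $J_{ij}\neq0$. Let $\vartheta$ be the Lovász number of the complement of $G$. We use two standard descriptions of it (Lovász, 1979; Karger et al., 1998). First, $\vartheta$ is the least $t\geqslant2$ for which some $C\succeq0$ has unit diagonal and $C_{ij}=-1/(t-1)$ on every edge. Second,

$$\vartheta=\max\big\{\mathbf 1^\top Z\mathbf 1:\ Z\succeq0,\ \operatorname{tr}Z=1,\ Z_{ij}=0\text{ for distinct nonadjacent }i,j\big\}. \tag{7}$$

The value $\vartheta$ lies between the clique number $\omega(G)$ and the chromatic number $\chi(G)$. Set

$$\eta_G=\frac34-\frac1{4(\vartheta-1)}. \tag{8}$$

**Proposition 2.3.** *Every $J$ with interaction graph $G$ satisfies $\alpha_*\leqslant\eta_G\,\alpha_0<\frac34\alpha_0$.*

## 3 THE DOCH ALGORITHM

DOCH starts from $x^{(0)}\in\mathbb R^n$, computes $x^{(k+1)}=\mathcal T(x^{(k)})$, and returns the signs of the last iterate. When $\eta<1$, the Hamiltonian can increase along the iterates. However, $\mathcal T(x)$ minimizes $\mathcal L(x,\cdot)$ for every $\alpha$, so DOCH is alternating minimization of $\mathcal L$. This gives the following form of the classical period-two theorem, proved in Appendix B.

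**Proposition 3.1.** *For every $\alpha$ and every $x^{(0)}$, the pairs $(x^{(2k)},x^{(2k+1)})$ converge to a critical point of $\mathcal L$. The sequence $\{x^{(k)}\}$ converges for every $x^{(0)}$ if and only if $\eta\geqslant1$.*

Any convergence theorem for $\eta<1$ must therefore exclude some initial points.

## 4 CONVERGENCE ANALYSIS

We now show that, above the threshold, the excluded points have Lebesgue measure zero. The proofs are in Appendix B. The first step holds for all shifts, including those that make $A$ singular, and it allows limits with zero coordinates.

**Proposition 4.1.** *For almost every $x^{(0)}$, the limit of $(x^{(2k)},x^{(2k+1)})$ is a second-order critical point of $\mathcal L$.*

Together with Section 2, this leads to our main result.

**Theorem 4.2.** *Suppose that $\eta>\eta_G$ or, more generally, that $\alpha>\alpha_*$.*

*(a) For almost every $x^{(0)}$, the DOCH iterates converge to a second-order critical point $x^*$ of $\mathcal H$ with $\min_i|x_i^*|\geqslant\sqrt{\alpha/3}$. In particular, $\operatorname{sign}(x^{(k)})$ is eventually constant.*

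*(b) If also $\alpha\notin\mathcal F(J)$, then every local minimizer of $\mathcal H$ is strict and is an attracting fixed point of $\mathcal T$. The union of their basins is an open set of full measure, and from each of its points the iterates converge linearly.*

Thus DOCH converges with probability one whenever $x^{(0)}$ is drawn from a distribution with a density. The next result shows that $\eta_G$ cannot be lowered.

**Theorem 4.3.** *Let $G$ have at least one edge. Suppose that $G$ is vertex-transitive, or that $\vartheta=\omega(G)$, as holds for every perfect graph. Then for every $0<\eta<\eta_G$ there is a matrix $J$ with interaction graph $G$ for which DOCH has an attracting two-cycle. From a nonempty open set of initial points, neither $x^{(k)}$ nor $\operatorname{sign}(x^{(k)})$ converges.*

**Corollary 4.4.** *Fix $\eta>0$. DOCH converges from almost every initial point, for all $n$ and $J$, if and only if $\eta\geqslant3/4$. If $\eta<3/4$, there are unweighted MAX-CUT instances on which the probability of convergence from a standard Gaussian initial point is arbitrarily small.*

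## 5 BENCHMARK MODELS

We apply the theory to common families of test problems.

**Structured Models.** Bipartite graphs have $\vartheta=2$, so $\eta>1/2$ suffices for arbitrary signed couplings on them. This covers spin glasses on square and cubic grids. For unweighted MAX-CUT on any regular bipartite graph, Lemma B.1 gives an attracting two-cycle at every $\eta<1/2$, so the threshold is exact for each such instance.

Planar graphs have $\vartheta\leqslant\chi(G)\leqslant4$, so $\eta>2/3$ suffices. For graphs of maximum degree $\Delta$, it suffices that $\eta>\frac34-\frac1{4\Delta}$. The complete graphs $K_4$ and $K_{\Delta+1}$ show that both constants are optimal.

**Random Models.** In the SK model, the couplings $J_{ij}$, $i<j$, are independent centered Gaussians with a common variance (Sherrington & Kirkpatrick, 1975). The graph is complete, so $\eta_G\to3/4$. A direct estimate of (6), given in Appendix C, does better. For a standard Gaussian $\xi$, let

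$$\kappa=\big(\mathbb E\,(3|\xi|-1)_+^2\big)^{1/2}=2.2637\ldots$$

**Theorem 5.1.** *Fix $\bar\eta>\kappa/4=0.5659\ldots$. In the SK model, $\mathbb P(\alpha_*<\bar\eta\,\alpha_0)\to1$ as $n\to\infty$. On this event, Theorem 4.2 applies simultaneously to all $\eta\geqslant\bar\eta$.*

## 6 CONCLUSION

DOCH has two convergence thresholds. Convergence from every initial point requires $\eta\geqslant1$. Convergence from almost every initial point holds on all instances exactly when $\eta\geqslant3/4$, and on structured or random instances for smaller shifts.

We have not decided the boundary case $\eta=\eta_G$. We also do not claim that $\eta_G$ is optimal for graphs outside Theorem 4.3, or that the SK constant is optimal. The results concern DOCH without acceleration, and they give no approximation ratio for the rounded spins.

# APPENDIX

Appendix A proves the landscape results of Section 2. Appendix B treats the dynamics and the lower bounds, and Appendix C treats the SK model.

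## A MATHEMATICAL RESULTS

### A.1 Proof of Proposition 2.1

Coercivity follows from $f(x)\geqslant\|x\|_2^4/(4n)$.

For finiteness, we adapt the argument given for $\mathcal H$ in Anonymous (2026, Appendix F.8). Modulo the equations (4), the cube of any variable can be replaced by a linear form, which lowers the degree. The quotient algebra is therefore spanned by the $9^n$ monomials whose exponents are all at most two. The powers of each variable are linearly dependent in this algebra, so each coordinate takes finitely many values on the solution set.

For the last claim, let $\mathcal F(J)$ be the set of $\alpha\in\mathbb C$ for which some $x\in\mathbb C^n$ satisfies

$$x^3=(J+\alpha I)x,\qquad\det\big(3\operatorname{diag}(x^2)-J-\alpha I\big)=0.$$

By Chevalley's theorem, a projection of a complex algebraic set is constructible. Hence $\mathcal F(J)$ is finite or cofinite in $\mathbb C$, and it suffices to show that it omits all large real $\alpha$.

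Let $x$ solve the first equation, and put $u=x/\sqrt\alpha$. Then $u^3-u=Ju/\alpha$. A coordinate of largest modulus gives $\|u\|_\infty^2\leqslant1+\|J\|_\infty/\alpha$. As $\alpha\to\infty$, each $u_i$ is therefore within $o(1)$ of $\{0,\pm1\}$, uniformly over all solutions. Consequently, $3\operatorname{diag}(u^2)-I-J/\alpha$ is within $o(1)$ of a diagonal matrix with entries in $\{-1,2\}$. It is invertible for large $\alpha$, so the second equation fails. □

### A.2 Proof of Proposition 2.2

We begin with two observations. If $(x,y)$ solves (4) and $d=x-y$, then $Ad=y^3-x^3$, so

$$d^\top Ad=-\sum_i(x_i^2+x_iy_i+y_i^2)\,d_i^2. \tag{9}$$

Next, for $\alpha>\alpha_*$ and any diagonal matrix $W$,

$$A\preceq3W\quad\Longrightarrow\quad A+W\succ0. \tag{10}$$

Indeed, $D=3W-\alpha I$ satisfies $D\succeq J$, so (6) gives

$$3(A+W)=D+3J+4\alpha I\succeq4(\alpha-\alpha_*)I.$$

Now suppose that $\nabla^2\mathcal L(x,y)\succeq0$. Since $A_{ii}=\alpha$, the principal minor on the variables $(x_i,y_i)$ gives $|x_iy_i|\geqslant\alpha/3$. Hence $X=\operatorname{diag}(|x_i|)$ and $Y=\operatorname{diag}(|y_i|)$ are invertible. Multiplying the Hessian on both sides by $\operatorname{diag}(X^{-1},Y^{-1})$ yields

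$$\begin{pmatrix}3I&-M\\-M^\top&3I\end{pmatrix}\succeq0,\qquad M=X^{-1}AY^{-1},$$

which means that $\|M\|_2\leqslant3$. Put $W=XY$ and $R=X^{1/2}Y^{-1/2}$. Then

$$W^{-1/2}AW^{-1/2}=RMR^{-1}.$$

The left side is symmetric, and the right side has spectral radius at most $3$. Thus $A\preceq3W$, and (10) gives $A+W\succ0$.

On the other hand, $x_i^2+x_iy_i+y_i^2\geqslant|x_iy_i|$, so (9) gives $d^\top(A+W)d\leqslant0$. This forces $x=y$. It follows that $\nabla\mathcal H(x)=0$, that $\nabla^2\mathcal H(x)=3W-A\succeq0$, and that $x_i^2\geqslant\alpha/3$. □

### A.3 Proof of Proposition 2.3

We use the Schur product argument familiar from eigenvalue bounds on $\vartheta$. Put $\tau=1/(\vartheta-1)\in(0,1]$. Choose $C\succeq0$ with unit diagonal and $C_{ij}=-\tau$ on the edges of $G$. The matrix $J$ vanishes off these edges. For every diagonal $D\succeq J$, the Schur product theorem therefore gives

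$$D+\tau J=C\circ(D-J)\succeq0. \tag{11}$$

Hence $D+3J\succeq(3-\tau)J\succeq-(3-\tau)\alpha_0I$. By (6), $\alpha_*\leqslant(3-\tau)\alpha_0/4=\eta_G\alpha_0$. □

## B CONVERGENCE ANALYSIS

### B.1 Proof of Proposition 3.1

Let $\ell_k=\mathcal L(x^{(k)},x^{(k+1)})$. Since $Ax^{(k+1)}=\nabla f(x^{(k+2)})$,

$$\begin{aligned}\ell_k-\ell_{k+1}&=f(x^{(k)})-f(x^{(k+2)})-\nabla f(x^{(k+2)})^\top(x^{(k)}-x^{(k+2)})\\&\geqslant\tfrac1{12}\|x^{(k)}-x^{(k+2)}\|_4^4.\end{aligned}$$

The inequality comes from the following identity, also used in Anonymous (2026):

$$\tfrac14(b+h)^4-\tfrac14b^4-b^3h=\tfrac32h^2(b+h/3)^2+\tfrac1{12}h^4.$$

Since $\mathcal L$ is coercive, the iterates are bounded and $x^{(k+2)}-x^{(k)}\to0$. By continuity of $\mathcal T$, every limit point of the pairs $(x^{(2k)},x^{(2k+1)})$ solves (4). A bounded sequence with vanishing increments has a connected set of limit points. This set is finite by Proposition 2.1, so it is a single point $(x,y)$.

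If $\eta\geqslant1$, then $A\succeq0$. Since $x_i^2+x_iy_i+y_i^2\geqslant(x_i-y_i)^2/4$, equation (9) forces $x=y$.

If $\eta<1$, the coercive function $f(x)+\frac12x^\top Ax$ takes negative values, so it has a minimizer $x\neq0$. This point satisfies $x^3=-Ax$, and its orbit is $x,-x,x,\ldots$. □

### B.2 Proof of Proposition 4.1

By Propositions 2.1 and 3.1, it suffices to fix a critical point $(x,y)$ with $\nabla^2\mathcal L(x,y)\not\succeq0$ and show that $\{u:\mathcal T^{2k}(u)\to x\}$ is null. We compare orbits backward in time, where the cube root becomes a cube.

**Step 1: A backward identity.** Let $V$ be the range of $A$, let $\Pi$ be the orthogonal projection onto $V$, and let $A_V$ be the invertible restriction of $A$ to $V$. For a diagonal $S\succeq0$, define a symmetric operator $\widehat S\succeq0$ on $V$ by

$$z^\top\widehat Sz=\min\{d^\top Sd:\ \Pi d=z\}.$$

This is the generalized Schur complement, or shorted operator (Anderson, 1971). We need two of its properties.

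First, $S\mapsto\widehat S$ is continuous on nonnegative diagonal matrices. Suppose that $S_j\to S$. Testing with a minimizer for $S$ gives $\limsup_j z^\top\widehat S_jz\leqslant z^\top\widehat Sz$. Because the matrices are diagonal, for each $\varepsilon>0$ we eventually have $S_j\succeq(1-\varepsilon)S$. This gives the matching lower bound.

Second, if $Sd\in V$, then $\widehat S\,\Pi d=Sd$. Indeed, $Sd$ is orthogonal to $\ker A$, so $d$ attains the minimum for $z=\Pi d$. For $w\in V$, we then have $(z+w)^\top\widehat S(z+w)\leqslant(d+w)^\top S(d+w)$, with equality at $w=0$. The gradients in $w$ must agree there, which is the claim.

For $u,v\in\mathbb R^n$, put $p=\mathcal T(u)$, $q=\mathcal T(v)$, and $S=\operatorname{diag}(p_i^2+p_iq_i+q_i^2)$. Then $S(p-q)=A(u-v)\in V$, and so

$$\Pi(u-v)=A_V^{-1}\widehat S\,\Pi\big(\mathcal T(u)-\mathcal T(v)\big). \tag{12}$$

**Step 2: Preimages of small sets.** Call $\Omega\subset\mathbb R^n$ *thin* if $\Pi\Omega$ is null in $V$. Thin sets are null in $\mathbb R^n$, and countable unions of thin sets are thin.

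Let $F=\Pi\mathcal T|_V$. By (12), the restriction of $F$ to any ball of $V$ is injective and has a Lipschitz inverse on its image. Hence preimages of null sets under $F$ are null. Since $\mathcal T=\mathcal T\circ\Pi$, we have $\Pi\mathcal T^{-1}(\Omega)\subset F^{-1}(\Pi\Omega)$. Thus $\mathcal T^{-1}(\Omega)$ is thin whenever $\Omega$ is.

**Step 3: An unstable direction.** Put

$$P=3\operatorname{diag}(x^2),\quad Q=3\operatorname{diag}(y^2),\quad R=A_V^{-1}\widehat QA_V^{-1},\quad B=R\widehat P.$$

We claim that $B$ has an eigenvalue in $[0,1)$. This is clear if $R$ or $\widehat P$ is singular, so assume that both are positive definite.

Choose $u,v$ with $u^\top Pu+v^\top Qv<2u^\top Av$, and set $z=\Pi u$ and $w=Av$. Then $z^\top\widehat Pz\leqslant u^\top Pu$ and $w^\top Rw\leqslant v^\top Qv$. Therefore

$$z^\top\widehat Pz<2z^\top w-w^\top Rw\leqslant z^\top R^{-1}z.$$

So $R^{1/2}\widehat PR^{1/2}$ has an eigenvalue in $(0,1)$. This operator is similar to $B$, which proves the claim.

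Choose $0<a<b<1$ so that $B$ has an eigenvalue of modulus below $a$ and none with modulus in $[a,b]$. There is a corresponding invariant splitting $V=V'\oplus V''$ with $V'\neq\{0\}$. Choose adapted norms for which $|Bz|\leqslant a|z|$ on $V'$ and $|Bz|\geqslant b|z|$ on $V''$. For $z=z'+z''$, set $|z|=\max(|z'|,|z''|)$. Let $\varepsilon=(b-a)/3$.

**Step 4: Orbits that remain nearby.** Let $U$ be a ball around $x$, and let

$$\Omega=\{u:\mathcal T^{2k}(u)\in U\text{ for all }k\geqslant0\}.$$

For $u,v\in\Omega$, put $z_k=\Pi(\mathcal T^{2k}(u)-\mathcal T^{2k}(v))$. If $U$ is small, the odd iterates stay close to $y=\mathcal T(x)$. Applying (12) twice and using the continuity from Step 1, we can choose $U$ so that, for all such $u,v$ and all $k$,

$$z_k=(B+E_k)z_{k+1},\qquad|E_k|\leqslant\varepsilon.$$

Suppose that $|z_k'|>|z_k''|$. The recursion gives $|z_k'|\leqslant(a+\varepsilon)|z_{k+1}|$. If $|z_{k+1}''|=|z_{k+1}|$, it also gives $|z_k''|\geqslant(b-\varepsilon)|z_{k+1}|\geqslant|z_k'|$, a contradiction. Hence

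$$|z_{k+1}'|>|z_{k+1}''|\qquad\text{and}\qquad|z_{k+1}'|\geqslant|z_k'|/(a+\varepsilon).$$

Since $a+\varepsilon<1$, induction makes the sequence unbounded, which is impossible for $u,v\in\Omega$.

We conclude that $|z_0'|\leqslant|z_0''|$ for all $u,v\in\Omega$. Thus $\Pi\Omega$ is a Lipschitz graph over a subset of the proper subspace $V''$, and $\Omega$ is thin. Every $u$ with $\mathcal T^{2k}(u)\to x$ lies in $\bigcup_{j\geqslant0}\mathcal T^{-2j}(\Omega)$, which is null by Step 2. □

### B.3 Proof of Theorem 4.2

By Proposition 2.3, $\eta>\eta_G$ implies $\alpha>\alpha_*$. Part (a) now follows from Propositions 4.1 and 2.2.

For (b), let $\alpha\notin\mathcal F(J)$, and let $x^*$ be any second-order critical point of $\mathcal H$. Its Hessian is invertible and hence positive definite, so $x^*$ is a strict local minimizer. In particular, the second-order critical points are exactly the local minimizers.

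Put $W=\operatorname{diag}((x^*)^2)$. Then $A\prec3W$, and comparing diagonal entries shows that $W\succ0$. By (10),

$$-W\prec A\prec3W.$$

The vector $Ax^*=(x^*)^3$ has no zero entry, so $\mathcal T$ is smooth near $x^*$, with

$$\nabla\mathcal T(x^*)=\tfrac13W^{-1}A.$$

This matrix is similar to $\frac13W^{-1/2}AW^{-1/2}$, whose eigenvalues lie in $(-\frac13,1)$. Hence $\mathcal T$ is a contraction near $x^*$ in the norm $\|W^{1/2}\cdot\|_2$. Every orbit converging to $x^*$ therefore does so linearly, and the basin of $x^*$ is open because $\mathcal T$ is continuous. By (a), the union of these basins has full measure. □

### B.4 Proof of Theorem 4.3

**Lemma B.1.** *Suppose that $J\mathbf 1=-\alpha_0\mathbf 1$ and $0<4\alpha<3\alpha_0-\lambda_{\max}(J)$. Put $c=\sqrt{\alpha_0-\alpha}$. Then $\{c\mathbf 1,-c\mathbf 1\}$ is a two-cycle of $\mathcal T$ at which $\nabla(\mathcal T^2)$ has spectral radius below one.*

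*Proof.* Since $A\mathbf 1=-c^2\mathbf 1$, we have $\mathcal T(\pm c\mathbf 1)=\mp c\mathbf 1$. At both points $\nabla\mathcal T=A/(3c^2)$. Its smallest eigenvalue is $-1/3$, and its largest is $(\alpha+\lambda_{\max}(J))/(3\alpha_0-3\alpha)<1$. □

We first construct a matrix $J$ that vanishes off the edges of $G$.

Suppose that $G$ is vertex-transitive. Average an optimizer $Z$ of (7) over the automorphisms of $G$. The average is still optimal, its diagonal entries equal $1/n$, and its row sums equal $\vartheta/n$. Then $J=I-nZ$ has zero diagonal, vanishes off the edges, and satisfies

$$J\preceq I,\qquad J\mathbf 1=-(\vartheta-1)\mathbf 1.$$

Inequality (11) with $D=I$ gives $J\succeq-(\vartheta-1)I$. Thus $\alpha_0=\vartheta-1$. For $\eta<\eta_G$, we get

$$4\alpha<3\alpha_0-1\leqslant3\alpha_0-\lambda_{\max}(J),$$

so Lemma B.1 applies.

Suppose instead that $\vartheta=\omega(G)$. Let $J$ equal $I-\mathbf 1\mathbf 1^\top$ on a maximum clique and zero elsewhere. Again $\alpha_0=\vartheta-1$ and $\lambda_{\max}(J)=1$, so Lemma B.1 applies to the clique. Each remaining coordinate evolves by $t\mapsto(\alpha t)^{1/3}$, which has the fixed point $\sqrt\alpha$ with derivative $1/3$.

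In both cases, we have a two-cycle with no zero coordinate, on which some signs alternate and $\nabla(\mathcal T^2)$ has spectral radius below one. Near this cycle, $\mathcal T^2$ is smooth jointly in the point and in $A$. By the implicit function theorem, these properties persist under small changes of $A$. The matrix $A=J+\eta\,\alpha_0(J)I$ depends continuously on $J$. We may therefore perturb $J$ so that it is nonzero on every edge of $G$. The basin of the resulting cycle is the required open set. □

### B.5 Proof of Corollary 4.4

If $\eta\geqslant3/4$, then $\eta>\eta_G$ for every $G$, and Theorem 4.2 applies.

If $\eta<3/4$, choose $m$ with $\eta<\frac34-\frac1{4(m-1)}$. Up to a positive factor, the $m\times m$ matrix $I-\mathbf 1\mathbf 1^\top$ encodes unweighted MAX-CUT on $K_m$. By Lemma B.1, a standard Gaussian initial point fails to converge with some probability $p>0$. Taking $r$ disjoint copies of $K_m$ leaves $\alpha_0$ unchanged, and the copies evolve independently. The probability of convergence is then at most $(1-p)^r$. □

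## C THE SHERRINGTON–KIRKPATRICK MODEL

The ratio $\alpha_*/\alpha_0$ is scale invariant, so we take $J_{ij}\sim\mathcal N(0,1/n)$. We use four standard facts.

1. Both $\alpha_0$ and $\|J\|_2$ tend to $2$ in probability (Anderson et al., 2010).
2. An $L$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\mathbb P(|\Phi-\mathbb E\Phi|\geqslant t)\leqslant2e^{-t^2/(2L^2)}$ (Anderson et al., 2010).
3. Let $D_n$ be deterministic, uniformly bounded diagonal matrices whose empirical spectral distributions converge weakly to $\mu$. Then those of $D_n-J$ converge weakly in probability to a deterministic probability measure $\nu$. Its transform $m(z)=\int(t-z)^{-1}d\nu(t)$ satisfies (Pastur, 1972)
$$m(z)=\int\frac{d\mu(t)}{t-z-m(z)},\qquad\operatorname{Im}z>0. \tag{13}$$
4. Let $X,Y$ be continuous Gaussian processes on a compact set, with equal means and $\operatorname{Var}(X_d-X_e)\leqslant\operatorname{Var}(Y_d-Y_e)$ for all $d,e$. Then $\mathbb E\max X\leqslant\mathbb E\max Y$. This is the Sudakov–Fernique inequality (see Chatterjee, 2005).

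### C.1 Diagonal matrices that dominate the couplings

Call a diagonal $D\succeq0$ *$\varepsilon$-good* if there is an index set $\mathcal I$ with $|\mathcal I^c|\leqslant\varepsilon n$ such that

$$v^\top(D+\varepsilon I)v\geqslant\frac2{\sqrt n}\|v\|_1\|v\|_2\qquad\text{for all }v\text{ supported on }\mathcal I.$$

**Lemma C.1.** *Given $\varepsilon,K>0$, there is $c>0$ such that the following holds for all large $n$. If a deterministic diagonal matrix $0\preceq D\preceq KI$ is not $\varepsilon$-good, then $\mathbb P(D\succeq J)\leqslant e^{-cn^2}$.*

*Proof.* Suppose not. Along a sequence of dimensions, there are then matrices $0\preceq D_n\preceq KI$ that are diagonal, are not $\varepsilon$-good, and satisfy $\mathbb P(D_n\succeq J)\geqslant e^{-o(n^2)}$. Pass to a subsequence along which their spectral distributions converge to some $\mu$. Take $\nu$ and $m$ from Fact 3.

Let $h(t)=\min(1,\max(0,-t))$ and $\Phi_n=n^{-1}\operatorname{tr}h(D_n-J)$. By the Hoffman–Wielandt inequality, $\Phi_n$ is $(\sqrt2/n)$-Lipschitz in the standard Gaussians $\sqrt nJ_{ij}$, $i<j$. Moreover, $\mathbb E\Phi_n\to\int h\,d\nu$, and $\Phi_n=0$ whenever $D_n\succeq J$. Fact 2 forces $\int h\,d\nu=0$. Thus $\nu$ is supported on $[0,\infty)$.

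It follows that $m$ extends continuously to the negative real axis, where it is positive and increasing. There $w(z)=z+m(z)$ is continuous and strictly increasing, and $w(z)\to-\infty$ as $z\to-\infty$. For $\operatorname{Im}z>0$, taking imaginary parts in (13) gives

$$\int\frac{d\mu(t)}{|t-w(z)|^2}=\frac{\operatorname{Im}m(z)}{\operatorname{Im}w(z)}\leqslant1.$$

Put $r_0=w(-\varepsilon/4)$. By Fatou's lemma, $\int(t-r)^{-2}d\mu(t)\leqslant1$ for every real $r\leqslant r_0$. Integrate this bound in $r$ over a bounded interval with right endpoint $r_0$. The integral $\int(t-r)^{-2}dr$ is infinite for each $t$ in the closed interval, so Tonelli's theorem gives $\mu((-\infty,r_0])=0$.

Now put $s=m(-\varepsilon/2)>0$ and $r_1=w(-\varepsilon/2)=s-\varepsilon/2<r_0$. Dominated convergence in (13) gives $s=\int(t-r_1)^{-1}d\mu(t)$. Let $\mathcal I=\{i:(D_n)_{ii}>r_0\}$. Since $\mu((-\infty,r_0])=0$, weak convergence yields

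$$|\mathcal I^c|=o(n),\qquad s_n:=\frac1n\sum_{i\in\mathcal I}\frac1{(D_n)_{ii}-r_1}\longrightarrow s.$$

For large $n$, we have $0<s_n\leqslant r_1+\varepsilon$. If $v$ is supported on $\mathcal I$, the Cauchy–Schwarz inequality then gives

$$\begin{aligned}v^\top(D_n+\varepsilon I)v&=(r_1+\varepsilon)\|v\|_2^2+\sum_{i\in\mathcal I}\big((D_n)_{ii}-r_1\big)v_i^2\\&\geqslant s_n\|v\|_2^2+\frac{\|v\|_1^2}{ns_n}\geqslant\frac2{\sqrt n}\|v\|_1\|v\|_2.\end{aligned}$$

So $D_n$ is $\varepsilon$-good for large $n$, a contradiction. □

### C.2 Proof of Theorem 5.1

**Step 1: A bound uniform in $D$.** Fix $\varepsilon\in(0,1)$, put $K=3+9/\varepsilon$, and work on the event $\|J\|_2\leqslant3$. Let $D\succeq J$ be diagonal. Its entries are nonnegative because $J_{ii}=0$. Form a diagonal matrix $D'$ by rounding each $\min(D_{ii},K)+\varepsilon$ up to a multiple of $\varepsilon$. Then $D'\preceq D+2\varepsilon I$ and $0\preceq D'\preceq(K+2\varepsilon)I$.

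We also have $D'\succeq J$. To see this, write $u=u_1+u_2$, where $u_1$ is supported on $\{i:D_{ii}\leqslant K\}$ and $u_2$ on the complement. Then

$$u^\top(D'-J)u\geqslant\varepsilon\|u_1\|_2^2-6\|u_1\|_2\|u_2\|_2+\frac9\varepsilon\|u_2\|_2^2\geqslant0.$$

The matrix $D'$ belongs to a deterministic family of size $e^{O(n)}$. By Lemma C.1 and a union bound, with probability tending to one, every member of this family that dominates $J$ is $\varepsilon$-good.

Write $d_{\mathcal I}$ for the vector $d$ with its entries outside $\mathcal I$ set to zero, and define

$$\psi(d)=\min_{|\mathcal I^c|\leqslant\varepsilon n}\|d_{\mathcal I}\|_1\|d_{\mathcal I}\|_2.$$

On the events above, take any diagonal $D\succeq J$, and let $\mathcal I$ be the index set for $D'$. Every unit vector $d$ satisfies

$$d^\top Dd\geqslant d_{\mathcal I}^\top Dd_{\mathcal I}\geqslant\frac2{\sqrt n}\psi(d)-3\varepsilon.$$

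By (6), with probability tending to one,

$$4\alpha_*\leqslant3\varepsilon+\Xi,\qquad\Xi=\max_{\|d\|_2=1}\Big(-3d^\top Jd-\frac2{\sqrt n}\psi(d)\Big). \tag{14}$$

**Step 2: Gaussian comparison.** For unit vectors $d,e$,

$$\operatorname{Var}(d^\top Jd-e^\top Je)\leqslant\frac2n\|dd^\top-ee^\top\|_F^2\leqslant\frac4n\|d-e\|_2^2.$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Fact 4 gives

$$\mathbb E\,\Xi\leqslant\frac2{\sqrt n}\,\mathbb E\max_{\|d\|_2=1}\big(3\xi^\top d-\psi(d)\big).$$

Fix a unit vector $d$ and a set $\mathcal I$ attaining $\psi(d)$. Write $d_{\mathcal I}=\theta e$ with $\theta\in[0,1]$ and $\|e\|_2=1$. Put $N=\|(3|\xi|-\mathbf 1)_+\|_2$, with the operations taken componentwise. Since $3\xi^\top e\leqslant N+\|e\|_1$ and $\|e\|_1\leqslant\sqrt n$,

$$3\xi^\top d_{\mathcal I}-\psi(d)\leqslant\theta N+\theta(1-\theta)\|e\|_1\leqslant\max(N,\sqrt n).$$

The remaining coordinates contribute

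$$3\xi^\top d_{\mathcal I^c}\leqslant3\|\xi_{\mathcal I^c}\|_2\leqslant3(\varepsilon n)^{1/4}\|\xi\|_4.$$

We have $\mathbb E\|\xi\|_4\leqslant(3n)^{1/4}$. By the law of large numbers, $N/\sqrt n\to\kappa>1$ in $L^1$. Therefore

$$\limsup_{n\to\infty}\mathbb E\,\Xi\leqslant2\kappa+6(3\varepsilon)^{1/4}.$$

**Step 3: Concentration.** The variable $\Xi$ is $3\sqrt{2/n}$-Lipschitz in the standard Gaussians $\sqrt nJ_{ij}$. By Fact 2 and (14), with probability tending to one,

$$4\alpha_*\leqslant2\kappa+6(3\varepsilon)^{1/4}+4\varepsilon.$$

Meanwhile, $4\bar\eta\,\alpha_0\to8\bar\eta>2\kappa$ in probability. Choosing $\varepsilon$ small proves the theorem.

The numerical value of $\kappa$ follows from Gaussian integration:

$$\kappa^2=20\,\mathbb P(\xi_1>1/3)-\frac{6e^{-1/18}}{\sqrt{2\pi}}=5.1245\ldots\qquad\square$$
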